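# ADAPTIVE RUNGE–KUTTA APPROXIMATIONS OF ARBITRARY ORDER IN COERCIVE CONTROL CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain Runge–Kutta approximations of every order for nonlinear optimal control problems with control constraints. The data are smooth, a coercivity condition holds at a Lipschitz continuous local solution, and the convex control set is semialgebraic or has a smooth description with a Hölder error bound. Nothing is assumed about the switching points. If the state, costate, and control residuals of a scheme are of order $p$ for smooth controls, then a bisection rule, started from a sufficiently fine mesh, yields meshes with $N$ intervals on which the uniform error is $O(N^{-p})$. For schemes with positive weights, nodes in $[0,1]$, and one control per stage, order $p$ is attainable for all such problems if and only if the simplifying assumptions $B(p)$, $C(p-1)$, and $D(p-1)$ hold. On meshes fixed in advance, the order cannot exceed two.

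**Key words.** optimal control, control constraints, Runge–Kutta scheme, mesh refinement, rate of convergence, semialgebraic set

**AMS subject classifications.** 49M25, 65L06, 65L50, 41A25

## 1. Introduction

We show that control constraints need not limit Runge–Kutta approximations in optimal control to second order. Dontchev, Hager, and Veliov [9] proved an $O(h^2)$ estimate on meshes of width $h$, assuming a coercivity condition and bounded variation of the derivative of the optimal control. Here we obtain every order $p$.

Suppose that the data are smooth and that the same coercivity condition holds at a Lipschitz continuous local solution. The control set may be any closed convex semialgebraic set, or any set given by finitely many smooth convex inequalities with a Slater point. If a scheme is consistent of order $p$ with the optimality system for smooth controls, then a bisection rule, started from a sufficiently fine mesh, produces meshes with $N$ intervals on which the state, costate, and control have uniform error $O(N^{-p})$. One discrete problem is solved each time the maximal step is halved.

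We assume neither a finite number of switching points, nor strict complementarity, nor independence of the active constraints. The solution therefore need not be piecewise smooth. For instance, $\max\{0,g(t)\}$ is an optimal control for every smooth $g$, and it may have infinitely many corners. Curved constraints produce other singularities: the projection of $(t,-1)$ onto $\{|u_1|^{5/2}\le u_2\}$ has first component $t-\frac52t^{3/2}+O(t^2)$. The basis of our analysis is a regularity theorem which says that, on suitable bisection meshes, the optimal control is nevertheless approximated by piecewise polynomials at the same rate as a smooth function.

A good mesh is not enough, as the following problem shows:

$$
\text{minimize }\ \frac12\int_0^1(u-x_1+t^2)^2\,dt\quad\text{subject to}\quad \dot x_1=2t,\quad \dot x_2=u,\quad u\ge0,\quad x(0)=0. \tag{1}
$$

Its solution $x_1^*=t^2$, $x_2^*=u^*=0$ has no corners. Apply the classical fourth-order scheme, with one control per stage, on any mesh with steps $h_0,\dots,h_{N-1}$. The stage values of $x_1-t^2$ are $(0,-h_k^2/4,h_k^2/4,0)$. Without the constraint these are the discrete controls, their weighted sum vanishes, and $x_2$ is computed exactly. The constraint cuts off the negative value, and the error in $x_2(1)$ becomes

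$$
\frac1{12}\sum_kh_k^3\ \ge\ \frac1{12N^2}.
$$

If the two middle stages share one control, a device used in [9], this error disappears. Our theorem gives third-order convergence for the resulting scheme, and the same device yields explicit schemes of every order. For schemes with one control per stage we determine the attainable order exactly. We also show that refinement is indispensable beyond order two.

Order conditions for unconstrained problems were found by Hager [12] and by Bonnans and Laurent-Varin [4]. For control constraints, first- and second-order estimates appear in [8] and [9]. The collocation estimates in [13], [14] depend on the Sobolev regularity of the solution, so high order requires a solution that is smooth between mesh points. Mayer problems for linear systems are treated by moment conditions in [20]. Finiteness of the number of switchings is known for certain analytic problems [5], [19], and methods that treat junction times as unknowns can converge rapidly when the sequence of arcs is given; see [22] for state constraints.

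Mesh refinement is widely used in optimal control [1], [18], but we know of no earlier proof that it restores high order in the present generality. Optimal rates are known for adaptive quadrature and initial value problems with finitely many singularities [21], [17], and for elliptic control problems whose solution is assumed to lie in an approximation class [11].

Several of our tools have earlier sources. Replacing smooth data locally by semialgebraic data is Yomdin's method [23]. DeVore and Lucier [7] combined stability with algebraic special solutions to prove high-order approximability for conservation laws. Greedy bisection goes back to Birman and Solomyak [3], and Proposition 3.2 is an argument of a standard type in nonlinear approximation [6]. The passage from $L^2$ to $L^\infty$ in section 6 follows the pattern of [8].

Section 2 states the results. Section 3 contains two abstract approximation results, which give the regularity theorem in section 4. Sections 5–7 estimate the error on an arbitrary mesh, and section 8 analyzes the refinement rule. Section 9 presents schemes, and section 10 proves the lower bounds.

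## 2. The problem and its discretization

The problem is

$$
\text{minimize }\ C(x(1))\quad\text{subject to}\quad \dot x=f(x,u),\quad u(t)\in U\ \text{ a.e. on }[0,1],\quad x(0)=a, \tag{2}
$$

where $x(t)\in\mathbf R^n$ and $U\subset\mathbf R^m$ is closed and convex. Time and an integral cost can be adjoined as states. We write $B_\rho(x)$ for a closed ball and $c$ for a generic constant independent of time and of the mesh. Distances between functions are taken in the supremum norm.

*Smoothness.* Problem (2) has a local solution $(x^*,u^*)$ with $u^*$ Lipschitz continuous. The function $f$ is $C^\infty$ near the curve $(x^*(t),u^*(t))$, $0\le t\le1$, and $C$ is $C^\infty$ near $x^*(1)$.

Put $w=(x,\psi)$, $H(w,u)=\psi^{\mathsf T}f(x,u)$, and $F=(f,-\nabla_xH)$. There is a costate $\psi^*$ such that $w^*=(x^*,\psi^*)$ satisfies, for all $t$,

$$
\dot w^*=F(w^*,u^*),\qquad \psi^*(1)=\nabla C(x^*(1)),\qquad \nabla_uH(w^*,u^*)^{\mathsf T}(u-u^*)\ge0\quad\text{for all }u\in U. \tag{3}
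$$

Let $A,B,Q,S,R$ denote $\nabla_xf,\nabla_uf,\nabla_{xx}H,\nabla_{xu}H,\nabla_{uu}H$ along the solution, and define

$$
\mathcal B(x,u)=x(1)^{\mathsf T}\nabla^2C(x^*(1))\,x(1)+\int_0^1\big(x^{\mathsf T}Qx+2x^{\mathsf T}Su+u^{\mathsf T}Ru\big)\,dt .
$$

*Coercivity.* For some $\alpha>0$, we have $\mathcal B(x,u)\ge\alpha\|u\|_{L^2}^2$ whenever $u\in L^2$, $u(t)\in U-U$ a.e., $\dot x=Ax+Bu$, and $x(0)=0$.

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is.

*Description.* We have $U=G^{-1}(K)$, where $G$ is a $C^\infty$ map and $K$ is a closed semialgebraic set. For some $\gamma\in(0,1]$ and all $u$ near $u^*([0,1])$,

$$
\operatorname{dist}(u,U)\le c\,\operatorname{dist}(G(u),K)^\gamma . \tag{4}
$$

This holds for every semialgebraic $U$, with $G$ the identity, and hence for polyhedral, second-order cone, and semidefinite constraints. It holds with $\gamma=1$ for finitely many smooth convex inequalities with a Slater point, as one sees by moving toward that point. By the Łojasiewicz inequality [2], (4) also holds whenever $G$ is analytic.

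Restricting the control to the affine hull of $U$ changes neither (2) nor its discretizations. We may therefore assume that $U-U$ is a neighborhood of $0$. By homogeneity and density, coercivity then holds for all $u\in L^2$. Concentrating $u$ near one time gives $R(t)\succeq\alpha I$.

Choose $\rho>0$ so that $\nabla_{uu}H\succeq\frac\alpha2I$ on $B_\rho(w^*(t))\times B_\rho(u^*(t))$ for all $t$. For $w\in B_\rho(w^*(t))$, let $\kappa_t(w)$ minimize $H(w,\cdot)$ over $U\cap B_\rho(u^*(t))$. By strong convexity, $\kappa_t$ is Lipschitz continuous uniformly in $t$, and

$$
H(w,u)\ge H(w,\kappa_t(w))+\tfrac\alpha4|u-\kappa_t(w)|^2\quad\text{for }u\in U\cap B_\rho(u^*(t)). \tag{5}
$$

For $w$ close to $w^*(t)$ the ball constraint is inactive, so $t$ only selects a local minimizer of the Hamiltonian over $U$. Set

$$
Z_t(w)=\big(F(w,\kappa_t(w)),\,\kappa_t(w)\big),\qquad z^*=(\dot w^*,u^*).
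$$

The function $z^*$ is Lipschitz continuous. By (3), $z^*(t')=Z_t(w^*(t'))$ when $|t'-t|$ is small.

A *scheme* consists of Runge–Kutta coefficients $a_{ij},b_i$, $1\le i,j\le s$, a partition of the stages into groups $\mathcal N_l$, and a node $\sigma_l\in[0,1]$ for each group. The stages of a group share one control. We always require

$$
\beta_l:=\sum_{i\in\mathcal N_l}b_i>0,\qquad \sum_l\beta_l=1 .
$$

With $l(i)$ denoting the group of stage $i$, define

$$
f^h(\mathbf x,\mathbf u)=\sum_ib_if(\mathbf y_i,\mathbf u_{l(i)}),\qquad \mathbf y_i=\mathbf x+h\sum_ja_{ij}f(\mathbf y_j,\mathbf u_{l(j)}), \tag{6}
$$

and $H^h(\mathbf x,\boldsymbol\psi,\mathbf u)=\boldsymbol\psi^{\mathsf T}f^h(\mathbf x,\mathbf u)$. By the implicit function theorem, $f^h$ is a $C^\infty$ function of $(h,\mathbf x,\mathbf u)$ for small $|h|$ and arguments near a point of the optimal curve. Moreover,

$$
f^0(\mathbf x,\mathbf u)=\sum_l\beta_lf(\mathbf x,\mathbf u_l). \tag{7}
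$$

A mesh $\Delta$ has intervals $J_k=[t_k,t_{k+1}]$ of length $h_k$, where $0=t_0<\dots<t_N=1$. Let $t_{kl}=t_k+\sigma_lh_k$. The discrete problem is

$$
\text{minimize }\ C(\mathbf x_N)\quad\text{subject to}\quad \mathbf x_{k+1}=\mathbf x_k+h_kf^{h_k}(\mathbf x_k,\mathbf u_k),\quad \mathbf x_0=a,\quad \mathbf u_{kl}\in U. \tag{8}
$$

Its costate is defined by

$$
\boldsymbol\psi_k=\boldsymbol\psi_{k+1}+h_k\nabla_xH^{h_k}(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k),\qquad \boldsymbol\psi_N=\nabla C(\mathbf x_N), \tag{9}
$$

and we write $\mathbf w_k=(\mathbf x_k,\boldsymbol\psi_k)$.

Given a control $u$ and a solution of $\dot w=F(w,u)$ on $[0,h]$, put $\mathbf u_l=u(\sigma_lh)$. The state, costate, and control residuals are

$$
\begin{aligned}
\mathcal T_x&=h^{-1}(x(h)-x(0))-f^h(x(0),\mathbf u),\\
\mathcal T_\psi&=h^{-1}(\psi(h)-\psi(0))+\nabla_xH^h(x(0),\psi(h),\mathbf u),\\
\mathcal T_l&=\nabla_{u_l}H^h(x(0),\psi(h),\mathbf u)-\beta_l\nabla_uH(w(\sigma_lh),\mathbf u_l).
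\end{aligned} \tag{10}
$$

A scheme is *consistent of order $p$* if these residuals are $O(h^p)$ as $h\to0$ for every $C^\infty$ function $f$, every fixed polynomial $u$, and every corresponding $w$. This property involves neither constraints nor optimality. The computations in [9, sect. 4] show that the schemes of that paper are consistent of order two.

We extend a discrete solution to each $J_k$ as follows. Let $\Pi_k$ be interpolation by polynomials of degree at most $p-2$, at $p-1$ distinct points with fixed relative positions in $J_k$. Starting from $w^0\equiv\mathbf w_k$, put

$$
w^{j+1}(t)=\mathbf w_k+\int_{t_k}^t\Pi_kF\big(w^j,\kappa_{t_k}(w^j)\big),\qquad
\tilde w=w^{p-1},\quad \tilde u=\kappa_{t_k}(\tilde w),\quad \tilde z=Z_{t_k}(\tilde w). \tag{11}
$$

Note that $\tilde u(t)\in U$ for all $t$. Let $E_q(z;J)$ denote the distance on $J$ from $z$ to the polynomials of degree less than $q$.

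*Refinement rule.* Fix $\vartheta\in(0,1]$. Let $\Delta^{\bar h}$ be the uniform mesh of width $\bar h$, a negative power of two. For $h=\bar h/2,\bar h/4,\dots$, solve (8) on $\Delta^{2h}$, form $\tilde z$, and obtain $\Delta^h$ from $\Delta^{2h}$ in two steps.

1. Bisect every interval longer than $h$.
2. For each $q=2,\dots,p$, repeat $1/h$ times: bisect one interval $J$ for which $E_q(\tilde z;J)$ is at least $\vartheta$ times its maximum over the current mesh.

The factor $\vartheta$ allows $E_q$ to be replaced by an equivalent quantity, such as an interpolation error. By induction, $\Delta^h$ has between $1/h$ and $(2p-1)/h$ intervals.

**THEOREM 2.1.** *Suppose that the smoothness, coercivity, and description conditions hold, and that the scheme is consistent of order $p\ge2$. There is a $\delta>0$ such that, on every sufficiently fine mesh, (8) has exactly one stationary point with $\max|\mathbf u_{kl}-u^*(t_{kl})|\le\delta$, and this point is a strict local minimizer. If $\bar h$ is sufficiently small and the rule uses these minimizers, then on every mesh $\Delta^h$,*

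$$
\max_k|\mathbf w_k-w^*(t_k)|+\max_{k,l}|\mathbf u_{kl}-u^*(t_{kl})|+\|\tilde w-w^*\|_{L^\infty}+\|\tilde u-u^*\|_{L^\infty}\le cN^{-p}, \tag{12}
$$

*where $N$ is the number of intervals of $\Delta^h$ and $c$ is independent of $h$.*

We say that a scheme has *one control per stage* if $\mathcal N_i=\{i\}$ and $\sigma_i=\sum_ja_{ij}$. All its weights are then positive, and we put $\bar a_{ij}=b_ja_{ji}/b_i$. The simplifying assumptions $B(p)$, $C(p-1)$, and $D(p-1)$ are

$$
\begin{aligned}
&\text{(a)}\ \ \sum_ib_i\sigma_i^{q-1}=\frac1q, && 1\le q\le p,\\
&\text{(b)}\ \ \sum_ja_{ij}\sigma_j^{q-1}=\frac{\sigma_i^q}{q},\qquad \text{(c)}\ \ \sum_j\bar a_{ij}\sigma_j^{q-1}=\frac{1-\sigma_i^q}{q}, && 1\le q\le p-1,\ \ 1\le i\le s.
\end{aligned} \tag{13}
$$

**THEOREM 2.2.** (i) *Consider a scheme with one control per stage, and let $p\ge2$. If (13) holds, the scheme is consistent of order $p$. If (13) fails, there is a problem for which $|\mathbf x_N-x^*(1)|\ge cN^{1-p}$ on every mesh, with $c>0$.*

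(ii) *Given any scheme and any sequence of meshes with $N\to\infty$, there is a problem for which $|\mathbf x_N-x^*(1)|$ is not $o(N^{-2})$.*

*In both cases the problem has polynomial data, $U$ is an orthant, and the smoothness, coercivity, and description conditions hold.*

## 3. Abstract setting

A family of maps $g_\pi$, with a finite-dimensional parameter $\pi$, is called semialgebraic if $(\pi,t)\mapsto g_\pi(t)$ is semialgebraic. We use two standard facts [10, Chaps. 2, 3, and 7].

- A set defined from semialgebraic sets by a first-order formula is semialgebraic (the Tarski–Seidenberg theorem).
- For a semialgebraic family of real functions of one variable and a given $r$, a number of points bounded independently of $\pi$ cuts the line into open intervals on which $g_\pi$ is $C^{r+1}$ and neither $g_\pi^{(r)}$ nor $g_\pi^{(r+1)}$ changes sign.

Piecewise polynomials are not required to be continuous.

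**PROPOSITION 3.1.** *Given a semialgebraic family $g_\pi:\mathbf R\to\mathbf R^d$, an integer $r\ge1$, and $M>0$, there is a constant $c$ with the following property. Let $I\subset[0,1]$ be an interval and $0<\epsilon\le\frac12$. If $z$ is bounded by $M$, has Lipschitz constant $M$, and is within $\epsilon$ of some $g_\pi$ on $I$, then $z$ is within $c\epsilon$ of a piecewise polynomial of degree less than $r$ with at most $c\epsilon^{-2/r}$ pieces.*

*Proof.* Cut $I$ into boundedly many intervals as above, for all components $g$ of $g_\pi$ at once. Let $t$ lie in one of them, at distance $\varrho$ from the nearer end. Since $|g^{(r)}|$ is monotone, it is at least $|g^{(r)}(t)|$ on one side of $t$. The $r$th difference of $g$ with step $\varrho/(2r)$, taken on that side, gives

$$
\Big(\frac{\varrho}{2r}\Big)^r|g^{(r)}(t)|\le2^r(M+1).
$$

Within distance $\epsilon$ of each end, approximate $z$ by a constant. Cut the rest into $O(\log(1/\epsilon))$ intervals, none longer than its distance from the ends, and cut each of these into $\lceil\epsilon^{-1/r}\rceil$ equal parts. On each part, a Taylor polynomial of $g$ of degree $r-1$ has error at most $c\epsilon$. Finally, $\log(1/\epsilon)\le c\epsilon^{-1/r}$. ∎

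Let $\Gamma_q(z;\lambda)$ be the number of closed dyadic intervals $J\subset[0,1]$, of all lengths, for which $E_q(z;J)>\lambda$.

**PROPOSITION 3.2.** *Let $z$ be Lipschitz continuous on $[0,1]$, let $q\ge1$, and put $\theta=1/(4q)$. Suppose that, for some $r$ and every $\epsilon\in(0,1]$, $z$ is within $\epsilon$ of a piecewise polynomial of degree less than $r$ with at most $c\epsilon^{-\theta}$ pieces. Then $\Gamma_q(z;\lambda)\le c\lambda^{-1/q}$ for all $\lambda>0$.*

*Proof.* Since $\Gamma_q$ is nonincreasing and vanishes for large $\lambda$, we may assume $\lambda\le\frac12$. Let $P_i$ be the approximation for $\epsilon=2^{-i}$, and put $g_0=P_0$ and $g_i=P_i-P_{i-1}$. Then $|g_i|\le c2^{-i}$, and $g_i$ has at most $c2^{\theta i}$ pieces. Let $i_0$ be the least integer with $2^{-i_0}\le\lambda/2$.

If $E_q(z;J)>\lambda$, Lipschitz continuity gives $|J|\ge\lambda/c$. Hence at most $c\lambda^{-\theta}\log(1/\lambda)\le c\lambda^{-1/q}$ such intervals contain a breakpoint of one of $P_0,\dots,P_{i_0}$.

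For any other such $J$, we have $\sum_{i\le i_0}E_q(g_i;J)>\lambda/2$. Thus $E_q(g_i;J)>2^{-i/2}\lambda/8$ for some $i\le i_0$. The interval $J$ lies in one piece $I$ of $g_i$, and Markov's inequality gives $E_q(g_i;J)\le c2^{-i}(|J|/|I|)^q$. Therefore

$$
|J|\ge\mu_i|I|,\qquad \mu_i=(2^{i/2}\lambda/c)^{1/q}.
$$

At most $2/\mu_i$ dyadic subintervals of $I$ are this long. Summing over the pieces and over $i$ gives the bound $c\lambda^{-1/q}\sum_i2^{\theta i-i/(2q)}\le c\lambda^{-1/q}$. ∎

## 4. Regularity of the optimal control

A $C^q$ function satisfies $\Gamma_q\le c\lambda^{-1/q}$, and the function $t^q$ shows that the exponent is best possible. The optimal control satisfies the same bound for every $q$.

**THEOREM 4.1.** *Suppose that the smoothness, coercivity, and description conditions hold. For every $\theta>0$ there are $r$ and $c$ such that, for each $\epsilon\in(0,1]$, $z^*$ is within $\epsilon$ of a piecewise polynomial of degree less than $r$ with at most $c\epsilon^{-\theta}$ pieces. Consequently, for every $q\ge1$,*

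$$
\Gamma_q(z^*;\lambda)\le c_q\lambda^{-1/q}\quad\text{for all }\lambda>0. \tag{14}
$$

We first construct local semialgebraic models of $Z_t$.

**LEMMA 4.2.** *For every integer $j\ge1$ there are $c,\bar\tau>0$ and a semialgebraic family of maps with the following property. Let $\tau\le\bar\tau$, $\bar w\in B_\tau(w^*(t))$, and $\bar u\in B_\tau(u^*(t))$. The family contains a map $\hat Z$, determined by $\tau$, $(\bar w,\bar u)$, and finitely many derivatives of $f$ and $G$ at that point, such that*

$$
|\hat Z(w)-Z_t(w)|\le c\tau^j\quad\text{whenever } w\in B_\tau(\bar w)\text{ and }\kappa_t(w)\in B_\tau(\bar u).
$$

*Proof.* Choose an integer $D\ge2j/\gamma$. Let $\hat H,\hat F,\hat G$ be the Taylor polynomials of degree $D$ at $(\bar w,\bar u)$. For small $\tau$, their errors on $B_\tau(\bar w)\times B_\tau(\bar u)$ are at most $\tau^D$. Define the compact set

$$
\hat U=\{u\in B_\tau(\bar u):\operatorname{dist}(\hat G(u),K)\le\tau^D\}.
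$$

Let $\hat u$ be the lexicographically smallest minimizer of $\hat H(w,\cdot)$ over $\hat U$, and put $\hat Z(w)=(\hat F(w,\hat u),\hat u)$. If $\hat U$ is empty, put $\hat Z=0$. By the Tarski–Seidenberg theorem, $\hat Z(w)$ is semialgebraic jointly in $w$, $\tau$, $(\bar w,\bar u)$, and the Taylor coefficients.

For $w$ as in the statement, $\kappa_t(w)\in\hat U$. Hence $H(w,\hat u)\le H(w,\kappa_t(w))+2\tau^D$. Since $\operatorname{dist}(G(\hat u),K)\le2\tau^D$, (4) provides $u'\in U$ with $|u'-\hat u|\le c\tau^{2j}$. For small $\tau$ this point lies in $B_\rho(u^*(t))$, and

$$
H(w,u')\le H(w,\kappa_t(w))+c\tau^{2j}.
$$

By (5), $|u'-\kappa_t(w)|\le c\tau^j$. The same bound follows for $\hat u-\kappa_t(w)$, and then for $\hat Z(w)-Z_t(w)$. ∎

*Proof of Theorem 4.1.* We run a Picard iteration on short intervals and return to piecewise polynomials after each step. Fix $j\ge3/\theta$ and $r=j^2$. Choose $M\ge1$ so that every $Z_t$ is bounded by $M-1$ and has Lipschitz constant $M$. For small $\tau$, divide $[0,1]$ into at most $c/\tau$ intervals of length at most $\tau/M^2$. Let $I$ be one of them, with left end $t$, and take $\hat Z$ from Lemma 4.2 with center $(w^*(t),u^*(t))$.

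We construct functions $w_i$ on $I$ with $w_i(t)=w^*(t)$ and Lipschitz constant $M$. Each is a piecewise polynomial of degree at most $r$, with $\nu_i$ pieces. Start with $w_0\equiv w^*(t)$ and $\nu_0=1$.

Given $w_i$, we have $|w_i-w^*(t)|\le\tau/M$ and $|\kappa_t(w_i)-u^*(t)|\le\tau$. Thus $Z_t(w_i)$ is within $c\tau^j$ of $\hat Z(w_i)$. On each piece of $w_i$, the latter function belongs to a fixed semialgebraic family, whose parameters are those of $\hat Z$ and the polynomial coefficients. Also, $Z_t(w_i)$ is bounded by $M$ and has Lipschitz constant $M^2$. Proposition 3.1, applied on each piece, yields a piecewise polynomial $z_i$ of degree less than $r$, with $\nu_{i+1}$ pieces, such that

$$
|z_i-Z_t(w_i)|\le c\tau^j,\qquad \nu_{i+1}\le c\tau^{-2/j}\nu_i .
$$

Define $w_{i+1}$ by letting $\dot w_{i+1}$ be the first block of $z_i$. For small $\tau$ we have $|z_i|\le M$, so the construction continues.

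Since $z^*=Z_t(w^*)$ on $I$, the errors $\epsilon_i=\sup_I|w_i-w^*|$ satisfy $\epsilon_0\le\tau$ and $\epsilon_{i+1}\le\tau(\epsilon_i+c\tau^j)$. Hence $\epsilon_{j-1}\le c\tau^j$. It follows that $z_{j-1}$ is within $c\tau^j$ of $z^*$ on $I$ and has at most $c\tau^{-2}$ pieces.

On $[0,1]$ we obtain error $c\tau^j$ with at most $c\tau^{-3}$ pieces. Since $3/j\le\theta$, this proves the first assertion for small $\epsilon$, and for all $\epsilon\le1$ after increasing $c$. Proposition 3.2 gives (14). ∎

## 5. Analysis of the residual

In sections 5–7 we assume smoothness, coercivity, and consistency of order $p\ge2$. The mesh is arbitrary, except that its largest step $h$ is sufficiently small. Define

$$
\omega=\max_k\ \max\big\{h_k,\ E_q(z^*;J_k)^{1/q}:1\le q<p\big\},\qquad
\mathcal E=\mathcal E(\Delta)=\omega^p+\sum_kh_kE_p(z^*;J_k). \tag{15}
$$

Lipschitz continuity gives $E_q(z^*;J_k)\le ch$, so

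$$
\omega\le ch^{1/(p-1)},\qquad \mathcal E\le ch. \tag{16}
$$

The quantity $E_p$ enters (15) only through its mean. This will be essential in section 8.

**LEMMA 5.1.** *The residuals (10) of $(w^*,u^*)$ on $J_k$ satisfy*

$$
|\mathcal T_x|+|\mathcal T_\psi|\le c\big(\omega^p+E_p(z^*;J_k)\big),\qquad |\mathcal T_l|\le c\,\omega^p .
$$

*Proof.* Write $E=E_p(z^*;J_k)$, and choose $P_k$ of degree less than $p$ with $|u^*-P_k|\le E$ on $J_k$. For $1\le q<p$ we have $E\le\omega^q$, so $P_k$ is within $2\omega^q$ of a polynomial of degree less than $q$. Markov's inequality gives $h_k^q|P_k^{(q)}|\le c\omega^q$. Therefore

$$
P_k(t_k+\sigma h_k)=P(\omega\sigma),\qquad 0\le\sigma\le1,
$$

where the polynomial $P$ has bounded coefficients and $|P(0)-u^*(t_k)|\le\omega$.

Consider first the residuals of the control $P_k$ and of the corresponding solution with $w(t_k)=w^*(t_k)$. Put $\eta=h_k/\omega\in(0,1]$. In the variable $\sigma$,

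$$
\frac{dw}{d\sigma}=\eta\omega\,F(w,P(\omega\sigma)).
$$

The difference quotients in (10) equal $\int_0^1F(w,P(\omega\sigma))\,d\sigma$, the discrete controls are $P(\omega\sigma_l)$, and the step is $\eta\omega$. Thus the residuals are $C^\infty$ functions of the independent variables $\omega$, $\eta$, $w(t_k)$, and $P$. This holds for small $\omega\ge0$, with the other variables in a compact set that includes $\eta=0$.

Fix $\eta>0$, $w(t_k)$, and $P$, and let $\omega\to0$. We obtain the residuals of the fixed control $t\mapsto P(t/\eta)$ with step $\eta\omega$, and these are $O(\omega^p)$ by consistency. Their derivatives in $\omega$ of order less than $p$ therefore vanish at $\omega=0$. The derivative of order $p$ is bounded on the compact set. By Taylor's formula, the residuals are at most $c\omega^p$, uniformly in $\eta$.

Replacing $P_k$ by $u^*$ changes the controls by at most $E$ and changes $w$ by at most $ch_kE$. Hence $\mathcal T_x$ and $\mathcal T_\psi$ change by at most $cE$. By (7),

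$$
\mathcal T_l=\beta_l\big[\nabla_uH(x(t_k),\psi(t_{k+1}),\mathbf u_l)-\nabla_uH(w(t_{kl}),\mathbf u_l)\big]+h_k\varphi,
$$

where $\varphi$ is a smooth function of $(h_k,x(t_k),\psi(t_{k+1}),\mathbf u)$. The two arguments in the bracket differ by $O(h_k)$, so $\mathcal T_l$ has Lipschitz constant $O(h_k)$ with respect to $\mathbf u$. Its total change is at most $ch_kE\le c\omega^p$. ∎

Let $\Phi(\mathbf u)=C(\mathbf x_N)$ be the discrete cost as a function of all the controls. We use the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_{k,l}h_k\beta_l\mathbf u_{kl}^{\mathsf T}\mathbf v_{kl}$, its norm $\|\cdot\|_2$, and the maximum norm $\|\cdot\|_\infty$. The gradient in this inner product is

$$
\nabla\Phi(\mathbf u)_{kl}=\beta_l^{-1}\nabla_{u_l}H^{h_k}(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k). \tag{17}
$$

Put $\mathbf u^*_{kl}=u^*(t_{kl})$, $\mathbf g_{kl}=\nabla_uH(w^*(t_{kl}),\mathbf u_{kl}^*)$, and $\mathcal U=\{\mathbf u:\|\mathbf u-\mathbf u^*\|_\infty\le\delta\}$. For small $\delta$ and $h$, (7) and the discrete Gronwall inequality show that each $\mathbf u\in\mathcal U$ generates a state and costate with $|\mathbf w_k-w^*(t_k)|\le c(\delta+h)$. In particular, $\Phi$ is smooth on $\mathcal U$.

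**LEMMA 5.2.** *The state and costate generated by $\mathbf u^*$ satisfy $|\mathbf w_k-w^*(t_k)|\le c\mathcal E$. Moreover, $\|\nabla\Phi(\mathbf u^*)-\mathbf g\|_\infty\le c\mathcal E$.*

*Proof.* By Lemma 5.1, the values $w^*(t_k)$ satisfy the recursions in (8) and (9) with defects whose norms sum to at most $c\mathcal E$. Apply Gronwall's inequality forward to the state and then backward to the costate. The gradient estimate follows from (17) and the bound for $\mathcal T_l$. ∎

## 6. Stability and local optimality

The refined meshes can be strongly graded, so we need estimates that do not involve the ratios of the steps.

**LEMMA 6.1.** *If $\delta$ and $h$ are sufficiently small, then for all $\mathbf u\in\mathcal U$ and all $\mathbf v$,*

$$
\langle\nabla^2\Phi(\mathbf u)\mathbf v,\mathbf v\rangle\ge\tfrac\alpha2\|\mathbf v\|_2^2, \tag{18}
$$

$$
|(\nabla^2\Phi(\mathbf u)\mathbf v)_{kl}-R(t_k)\mathbf v_{kl}|\le c\|\mathbf v\|_2+\tfrac\alpha2\|\mathbf v\|_\infty. \tag{19}
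$$

*The derivative of $\mathbf w_k$ in the direction $\mathbf v$ is bounded by $c\|\mathbf v\|_2$.*

*Proof.* Denote this derivative by $(\boldsymbol\xi_k,\boldsymbol\pi_k)$. Its bound follows by differentiating (8) and (9) and applying Gronwall's inequality, since $\sum_kh_k|\mathbf v_k|\le c\|\mathbf v\|_2$. By (7),

$$
\boldsymbol\xi_{k+1}=\boldsymbol\xi_k+h_k\Big(A(t_k)\boldsymbol\xi_k+B(t_k)\sum_l\beta_l\mathbf v_{kl}\Big)+O\big(h_k(\delta+h)(|\boldsymbol\xi_k|+|\mathbf v_k|)\big).
$$

Divide $J_k$ into parts of lengths $\beta_lh_k$, and let $v$ take the value $\mathbf v_{kl}$ on part $l$. Then $\|v\|_{L^2}=\|\mathbf v\|_2$. The solution of $\dot\xi=A\xi+Bv$, $\xi(0)=0$, varies by at most $c\sqrt h\|\mathbf v\|_2$ on $J_k$. Integrating its equation over $J_k$ and comparing with the recursion above gives

$$
|\xi(t)-\boldsymbol\xi_k|\le c(\delta+\sqrt h)\|\mathbf v\|_2\quad\text{for }t\in J_k,
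$$

and the same bound for $\xi(1)-\boldsymbol\xi_N$.

The left side of (18) equals

$$
\boldsymbol\xi_N^{\mathsf T}\nabla^2C(\mathbf x_N)\boldsymbol\xi_N+\sum_kh_k\nabla^2_{(x,u)}H^{h_k}(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k)\big[(\boldsymbol\xi_k,\mathbf v_k),(\boldsymbol\xi_k,\mathbf v_k)\big].
$$

The second derivatives of $H^{h_k}$ differ by $O(h)$ from those of $\sum_l\beta_lH(x,\psi,\mathbf u_l)$. Hence this expression differs from $\mathcal B(\xi,v)$ by at most $c(\delta+\sqrt h)\|\mathbf v\|_2^2$. Coercivity gives (18).

Finally, differentiate (17). The terms containing $\boldsymbol\xi_k$ and $\boldsymbol\pi_{k+1}$ are bounded by $c\|\mathbf v\|_2$. The remaining term is $R(t_k)\mathbf v_{kl}+O((\delta+h)\|\mathbf v\|_\infty)$, which gives (19). ∎

Fix $\delta$ as in Lemma 6.1.

**LEMMA 6.2.** *For small $h$, problem (8) has exactly one stationary point in $\mathcal U$. It is a strict local minimizer, and*

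$$
\|\mathbf u-\mathbf u^*\|_\infty+\max_k|\mathbf w_k-w^*(t_k)|\le c\mathcal E .
$$

*Proof.* By (18), $\Phi$ has a unique minimizer $\mathbf u$ over the compact convex set of feasible controls in $\mathcal U$. Any stationary point of (8) in $\mathcal U$ must equal it. Put $\mathbf e=\mathbf u-\mathbf u^*$. The feasible set is a product, so optimality and (3) give, for each $k,l$,

$$
\nabla\Phi(\mathbf u)_{kl}^{\mathsf T}\mathbf e_{kl}\le0\le\mathbf g_{kl}^{\mathsf T}\mathbf e_{kl}.
$$

By Lemma 5.2,

$$
\big(\nabla\Phi(\mathbf u)-\nabla\Phi(\mathbf u^*)\big)_{kl}^{\mathsf T}\mathbf e_{kl}\le c\mathcal E|\mathbf e_{kl}|. \tag{20}
$$

Summing with weights $h_k\beta_l$ and using (18) yields $\|\mathbf e\|_2\le c\mathcal E$. Next integrate (19) along the segment from $\mathbf u^*$ to $\mathbf u$ and insert the result in (20). This gives

$$
\alpha|\mathbf e_{kl}|\le c\mathcal E+c\|\mathbf e\|_2+\tfrac\alpha2\|\mathbf e\|_\infty .
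$$

Thus $\|\mathbf e\|_\infty\le c\mathcal E$. By (16), $\mathbf u$ is interior to $\mathcal U$ for small $h$, so it is a strict local minimizer of (8). The bound for $\mathbf w_k$ follows from Lemma 5.2 and the last assertion of Lemma 6.1. ∎

## 7. Continuous extensions

**LEMMA 7.1.** *For small $h$, the extension (11) of the minimizer in Lemma 6.2 is well defined, and $|\tilde w-w^*|+|\tilde z-z^*|\le c\mathcal E$ on each $J_k$.*

*Proof.* Put $\epsilon_j=\sup_{J_k}|w^j-w^*|$. Then $\epsilon_0\le c(\mathcal E+h_k)$. The operators $\Pi_k$ are uniformly bounded, and $|\Pi_k\dot w^*-\dot w^*|\le c\omega^{p-1}$. Hence

$$
\epsilon_{j+1}\le c\mathcal E+ch_k(\epsilon_j+\omega^{p-1})\le c\mathcal E+ch_k\epsilon_j .
$$

All the iterates therefore stay in the domain of $Z_{t_k}$, and $\epsilon_{p-1}\le c(\mathcal E+h_k^p)\le c\mathcal E$. Lipschitz continuity of $Z_{t_k}$ gives the bound for $\tilde z$. ∎

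## 8. Proof of Theorem 2.1

Lemma 6.2 proves the first assertion. Together with Lemma 7.1, it shows that the rule is well defined for small $\bar h$ and that the left side of (12) is at most $c\mathcal E(\Delta^h)$. Since $N\le(2p-1)/h$, it remains to prove that

$$
\mathcal E^h:=h^p+\mathcal E(\Delta^h)\le ch^p .
$$

The difficulty is that the new mesh is selected from the old solution, whose error exceeds the accuracy now being sought.

Let $\tilde z$ be the extension on $\Delta^{2h}$. By Lemma 7.1, $|\tilde z-z^*|\le d$, where $d=c_1\mathcal E^{2h}$ and $c_1\ge1$. By (16), $h^p\le d\le ch\le1$ for small $\bar h$. On every interval examined by the rule,

$$
|E_q(\tilde z;J)-E_q(z^*;J)|\le d .
$$

Fix $q\in\{2,\dots,p\}$. By (14), there is a constant $c_2$ such that fewer than $1/h$ dyadic intervals have $E_q(z^*;J)>c_2h^q$. The rule bisects $1/h$ distinct dyadic intervals for this $q$, so one of them has $E_q(\tilde z;J)\le c_2h^q+d$. At the moment it is selected, every interval of the current mesh has $E_q(\tilde z;J)\le(c_2h^q+d)/\vartheta$. Further bisection cannot increase $E_q$. Consequently,

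$$
E_q(z^*;J)\le c(h^q+d)\quad\text{for all }J\in\Delta^h. \tag{21}
$$

For $q=1$, (21) follows from Lipschitz continuity.

Using (21) for $q<p$, we obtain $\omega\le c(h+d^{1/(p-1)})$. Using it for $q=p$, we obtain $E_p(z^*;J)\le cd$. Only a few intervals can have an error this large. Indeed, by (14),

$$
\sum_{J\in\Delta^h}|J|\,E_p(z^*;J)\le h\int_0^{cd}\Gamma_p(z^*;\lambda)\,d\lambda\le c\,h\,d^{1-1/p}.
$$

Since $h^p\le hd^{1-1/p}$, these estimates give

$$
\mathcal E^h\le c\,h\,d^{1-1/p}+c\,d^{1+1/(p-1)}. \tag{22}
$$

Put $\Lambda_h=h^{-p}\mathcal E^h$, so that $d=c_12^ph^p\Lambda_{2h}$. Divide (22) by $h^p$ and use $d^{1/(p-1)}\le ch^{1/(p-1)}$. For small $\bar h$, we find

$$
\Lambda_h\le c_3\Lambda_{2h}^{1-1/p}+\tfrac12\Lambda_{2h},
$$

with $c_3$ independent of $h$. By induction, $\Lambda_h\le\max\{\Lambda_{\bar h},(2c_3)^p\}$. ∎

*Remark 8.1.* The selection of intervals can be reduced to finitely many operations. The proof uses $\tilde z$ only through the bound $|\tilde z-z^*|\le c\mathcal E^{2h}$. On each old interval we may therefore replace it by $\hat Z(\tilde w)$, where $\hat Z$ comes from Lemma 4.2 with $\tau=\sqrt h$, $j=2p$, and center $(\mathbf w_k,\mathbf u_{k1})$. Since $\tilde w$ is a polynomial, $E_q$ becomes a semialgebraic function of the ends of $J$ and a fixed number of coefficients. By the Tarski–Seidenberg theorem, two such values can be compared with a bounded number of arithmetic operations and sign tests. Given $\tilde w$, the new mesh then requires $O(N\log N)$ such operations and $O(N)$ evaluations of derivatives of $f$ and $G$. We do not estimate these constants or the work of solving (8).

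## 9. Examples of schemes

We first prove the sufficiency assertion of Theorem 2.2(i). For a scheme with one control per stage, let $\boldsymbol\chi_i$ solve the transformed adjoint equations of [12]:

$$
\boldsymbol\chi_i=\boldsymbol\psi+h\sum_j\bar a_{ij}\nabla_xH(\mathbf y_j,\boldsymbol\chi_j,\mathbf u_j). \tag{23}
$$

Then

$$
\nabla_xH^h=\sum_ib_i\nabla_xH(\mathbf y_i,\boldsymbol\chi_i,\mathbf u_i),\qquad
\nabla_{u_i}H^h=b_i\nabla_uH(\mathbf y_i,\boldsymbol\chi_i,\mathbf u_i). \tag{24}
$$

To see this, consider

$$
\sum_ib_i\Big[\boldsymbol\psi^{\mathsf T}\mathbf k_i+\boldsymbol\chi_i^{\mathsf T}\Big(f\big(\mathbf x+h\textstyle\sum_ja_{ij}\mathbf k_j,\mathbf u_i\big)-\mathbf k_i\Big)\Big].
$$

Its stationarity equations in $(\mathbf k,\boldsymbol\chi)$ are (6) and (23), and its stationary value is $H^h$. Partial differentiation in $\mathbf x$ and $\mathbf u_i$ gives (24).

Now take the arguments in (10), with a polynomial control. Conditions (13b) and (13c) say that row $i$ of $(a_{ij})$ and of $(\bar a_{ij})$ integrates polynomials of degree at most $p-2$ exactly over $[0,\sigma_i]$ and $[\sigma_i,1]$, respectively. The values $w(\sigma_ih)$ thus satisfy (6) and (23) up to $O(h^p)$. These equations are contractions for small $h$, so

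$$
(\mathbf y_i,\boldsymbol\chi_i)=w(\sigma_ih)+O(h^p).
$$

By (24), $\mathcal T_i=O(h^p)$. By (24) and (13a),

$$
(\mathcal T_x,\mathcal T_\psi)=\frac1h\int_0^h\dot w\,dt-\sum_ib_i\dot w(\sigma_ih)+O(h^p)=O(h^p).
$$

This proves consistency.

*Collocation.* The largest $p$ satisfying (13) is $s+1$ for the $s$-stage Gauss scheme and $s$ for the $s$-stage Radau IIA scheme, $s\ge2$; see [15, sect. IV.5]. By Theorems 2.1 and 2.2, these are their exact orders on our class of problems.

*Explicit schemes.* An explicit scheme with one control per stage cannot satisfy (13) with $p=3$. Some node is nonzero by (13a), and at the first such stage $\sum_ja_{ij}\sigma_j=0\ne\sigma_i^2/2$.

Sharing controls removes this limit. Start with coefficients satisfying (13) and, as in [16], iterate the stage equations:

$$
\mathbf y_i^0=\mathbf x,\qquad \mathbf y_i^{r+1}=\mathbf x+h\sum_ja_{ij}f(\mathbf y_j^r,\mathbf u_j),\qquad \hat f^h=\sum_ib_if(\mathbf y_i^{p-1},\mathbf u_i).
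$$

This is an explicit scheme in which the stages $\mathbf y_i^0,\dots,\mathbf y_i^{p-1}$ form a group of total weight $b_i$. Since $\mathbf y_i^r-\mathbf y_i=O(h^{r+1})$, the difference $\hat f^h-f^h$ is $h^p$ times a smooth function. The explicit scheme is therefore consistent of order $p$. For the one-stage Gauss coefficients, it is the explicit midpoint scheme of [9].

*The classical scheme.* The classical fourth-order scheme satisfies (13) with $p=2$, and it satisfies (13a) with $p=4$. Expansion of (6) and (23) shows that $(\mathbf y_i,\boldsymbol\chi_i)-w(\sigma_ih)$ is $O(h^3)$ for $i=1,4$. For $i=2,3$, it equals

$$
\mp\tfrac{h^2}{8}\big(\ddot x(0),-\ddot\psi(0)\big)+O(h^3).
$$

If stages 2 and 3 share a control, their contributions in (24) are added. Since $b_2=b_3$, the terms of order $h^2$ then cancel in every residual. This scheme is consistent of order three, as stated after (1).

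## 10. Lower bounds

We complete the proof of Theorem 2.2. In both examples, time and the integral cost are adjoined as states, and the discrete problem is solved exactly.

*Proof of the lower bound in* (i). Suppose that (13) fails. Let $q$ be the largest integer for which it holds with $q$ in place of $p$. Then $1\le q\le p-1$, and at least one of the following numbers is nonzero:

$$
e_0=(q+1)\sum_ib_i\sigma_i^q-1,\qquad e_i=q\sum_ja_{ij}\sigma_j^{q-1}-\sigma_i^q,\qquad \bar e_i=q\sum_j\bar a_{ij}\sigma_j^{q-1}-(1-\sigma_i^q).
$$

Consider, with $U=[0,\infty)^4$ and $x(0)=0$, the problem

$$
\begin{aligned}
&\text{minimize }\int_0^1\Big[\tfrac12|u|^2+(x_1-t^q)(u_1-u_2)+qt^{q-1}x_2-(1-t^q)(u_3-u_4)\Big]dt\\
&\text{subject to }\ \dot x_1=qt^{q-1},\quad \dot x_2=u_3-u_4,\quad \dot x_3=u_1+u_2+u_3+u_4,\quad \dot x_4=(q+1)t^q .
\end{aligned} \tag{25}
$$

We have $x_1=t^q$, and the last two terms of the cost cancel after integration by parts. The cost is therefore $\frac12\|u\|_{L^2}^2$. Hence $u^*=0$, and the second variation is $\mathcal B=\|u\|_{L^2}^2$.

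In the discrete problem, $x_1$ is exact at the grid points, and its stage values are $t_{ki}^q+h_k^qe_i$. In the quadrature of $qt^{q-1}x_2$, the coefficient of $h_kb_i(u_3-u_4)_{ki}$ is

$$
1-t_{k+1}^q+h_k\sum_j\bar a_{ij}\,q\,t_{kj}^{q-1}=1-t_{ki}^q+h_k^q\bar e_i .
$$

Thus the discrete cost equals

$$
\sum_{k,i}h_kb_i\Big[\tfrac12|\mathbf u_{ki}|^2+h_k^qe_i(u_1-u_2)_{ki}+h_k^q\bar e_i(u_3-u_4)_{ki}\Big].
$$

At its unique minimizer, the four components of $\mathbf u_{ki}$ sum to $h_k^q(|e_i|+|\bar e_i|)$. The absolute errors in $x_3(1)$ and $x_4(1)$ therefore add up to

$$
\Big(|e_0|+\sum_ib_i(|e_i|+|\bar e_i|)\Big)\sum_kh_k^{q+1}.
$$

The first factor is positive. By convexity, the second is at least $N^{-q}\ge N^{1-p}$. ∎

Strict complementarity fails in (25). The lower bound concerns our whole class of problems and does not exclude faster convergence at the grid points for nondegenerate ones.

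*Proof of* (ii). For $\xi\in[0,1]$, minimize $\frac12\int_0^1(u-x_1)^2dt$ subject to

$$
\dot x_1=1,\qquad \dot x_2=u,\qquad u\ge0,\qquad x(0)=(-\xi,0).
$$

Again $\mathcal B=\|u\|_{L^2}^2$. The solution has $u^*=\max\{0,t-\xi\}$ and $x_2^*(1)=(1-\xi)^2/2$. The discrete controls are

$$
\mathbf u_{kl}=\max\{0,\ t_k+\hat\sigma_lh_k-\xi\},\qquad \hat\sigma_l=\beta_l^{-1}\sum_{i\in\mathcal N_l}b_i\sum_ja_{ij}.
$$

The computed value of $x_2(1)$ is therefore piecewise linear in $\xi$, with at most $sN+1$ pieces. On each piece its error $e_N(\xi)$ is a quadratic with $|e_N''|=1$, and $|e_N|\le\epsilon$ holds on a set of measure at most $4\sqrt\epsilon$. Hence, for every $\mu>0$,

$$
\operatorname{meas}\{\xi:N^2|e_N(\xi)|\le\mu\}\le8s\sqrt\mu .
$$

By Fatou's lemma, the same bound holds for the set of $\xi$ for which $N^2e_N(\xi)\to0$. Letting $\mu\to0$ shows that this set has measure zero. Almost every $\xi$ gives the required problem. ∎

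*Remark 10.1.* Theorem 4.1 needs some hypothesis on $U$ beyond convexity. Let $g$ be any Lipschitz function on $[0,1]$ with $g(0)=0$ and $\frac13\le\dot g\le\frac12$. On $[0,g(1)]$, define

$$
\zeta(y)=\int_0^y\big(g^{-1}(v)-v\big)\,dv,\qquad \phi=\sqrt{1+2\zeta}.
$$

Since $\zeta''\ge1$ and $0\le\zeta'\le1$, the function $\phi$ is convex. Let $U$ be its epigraph. The identity

$$
(t,0)-\big(g(t),\phi(g(t))\big)=\phi(g(t))\,\big(\phi'(g(t)),-1\big)
$$

shows that the minimizer of $\frac12\int_0^1|u-(t,0)|^2dt$ over $u(t)\in U$ has first component $g$. Up to scaling and a linear term, every Lipschitz function thus occurs as a component of the optimal control of a smooth coercive problem with a convex control set in the plane.

## REFERENCES

[1] J. T. Betts and W. P. Huffman, *Mesh refinement in direct transcription methods for optimal control*, Optimal Control Appl. Methods, 19 (1998), pp. 1–21.

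[2] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.

[3] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb., 2 (1967), pp. 295–317.

[4] J. F. Bonnans and J. Laurent-Varin, *Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control*, Numer. Math., 103 (2006), pp. 1–10.

[5] P. Brunovský, *Regular synthesis for the linear quadratic optimal control problem with linear control constraints*, J. Differential Equations, 38 (1980), pp. 344–360.

[6] R. A. DeVore, *Nonlinear approximation*, Acta Numer., 7 (1998), pp. 51–150.

[7] R. A. DeVore and B. J. Lucier, *High order regularity for conservation laws*, Indiana Univ. Math. J., 39 (1990), pp. 413–430.

[8] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

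[9] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[10] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[11] W. Gong and N. Yan, *Adaptive finite element method for elliptic optimal control problems: Convergence and optimality*, Numer. Math., 135 (2017), pp. 1121–1170.

[12] W. W. Hager, *Runge–Kutta methods in optimal control and the transformed adjoint system*, Numer. Math., 87 (2000), pp. 247–282.

[13] W. W. Hager, H. Hou, S. Mohapatra, A. V. Rao, and X.-S. Wang, *Convergence rate for a Radau hp collocation method applied to constrained optimal control*, Comput. Optim. Appl., 74 (2019), pp. 275–314.

[14] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao, and X.-S. Wang, *Convergence rate for a Gauss collocation method applied to constrained optimal control*, SIAM J. Control Optim., 56 (2018), pp. 1386–1411.

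[15] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, Berlin, 1996.

[16] P. J. van der Houwen and B. P. Sommeijer, *Parallel iteration of high-order Runge–Kutta methods with stepsize control*, J. Comput. Appl. Math., 29 (1990), pp. 111–127.

[17] B. Kacewicz and P. Przybyłowicz, *Optimal adaptive solution of initial-value problems with unknown singularities*, J. Complexity, 24 (2008), pp. 455–476.

[18] F. Liu, W. W. Hager, and A. V. Rao, *Adaptive mesh refinement method for optimal control using nonsmoothness detection and mesh size reduction*, J. Franklin Inst., 352 (2015), pp. 4081–4106.

[19] J.-S. Pang and J. Shen, *Strongly regular differential variational systems*, IEEE Trans. Automat. Control, 52 (2007), pp. 242–255.

[20] A. Pietrus, T. Scarinci, and V. M. Veliov, *High order discrete approximations to Mayer's problems for linear systems*, SIAM J. Control Optim., 56 (2018), pp. 102–119.

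[21] L. Plaskota and G. W. Wasilkowski, *Adaption allows efficient integration of functions with unknown singularities*, Numer. Math., 102 (2005), pp. 123–144.

[22] E. Trélat and D. Mortari, *State-constrained optimal control with the theory of functional connections: Squared slacks and junction exponents*, preprint, arXiv:2611.13047, 2026.

[23] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
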